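# Stochastic Quantum Hamiltonian Descent with a Constant Number of Qubits per Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic optimizer averages out noise by taking many small steps, and a classical computer needs extra digits to record them. We show that Stochastic Quantum Hamiltonian Descent (SQHD) does not. On a finite-difference grid with $2\log_2(1/\epsilon)+O(1)$ qubits per coordinate, it minimizes any Lipschitz convex objective to relative accuracy $\epsilon$ from an optimal number of samples. The resolution is independent of the dimension $d$, the noise level $\sigma$ and the number of iterations. We also determine the least quantum memory that permits the optimal sample size: it is $(1+o(1))\,d\log_2(1/\epsilon)$ qubits as $\epsilon\to0$, the length of the answer itself, whereas classical algorithms need $\Theta(d\log(\sigma/\epsilon))$ bits. For logistic regression from $O(d)$ samples, this gives an unconditional separation between SQHD on $O(d)$ qubits and every classical one-pass method with $o(d\log d)$ bits.

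## I. Introduction

The learning rate of Stochastic Gradient Descent (SGD) must shrink as the gradient noise grows. Each parameter must then be stored accurately enough to register a single update, even if only a few digits of the result are wanted.

Quantum Hamiltonian Descent (QHD) [1] replaces the iterate by a wave function. Peng, Chen, Sun and Zhou [2] introduced its stochastic version, SQHD, in which each iteration applies the phase of one sampled loss function. Their theory concerns continuous space. Their experiments run thousands of iterations on grids of 32 and 128 points per coordinate, and they remark that the solution quality is the same on both.

Existing analyses do not address this remark, because they treat the grid as an approximation to a continuous evolution. For example, the simulation theorem of Chakrabarti et al. [3] uses $\tilde O(d^2)$ qubits for general Lipschitz potentials, with improvements under further assumptions. This leads to our question: *How coarse can the grid of SQHD be, and could any classical optimizer work in equally little space?*

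We prove that the resolution need only depend on the target accuracy. The proof works directly on the grid and never compares the state with a continuous wave function. To our knowledge, this is the first sample-optimal algorithm for stochastic convex optimization whose memory per parameter is independent of both the dimension and the noise. It also gives, in terms of memory, a separation of SQHD from classical methods, a question left open in [2].

Storing small increments in a phase is an old idea. Galvão and Hardy [4] used it to accumulate an integral, Aaronson and Drucker [5] to detect the bias of a coin, and Jordan [6] to read off a gradient. Zhao et al. [7] use sample-controlled rotations to obtain exponential space advantages for linear-algebra tasks with compressed outputs. In our problem the objective is an arbitrary convex function, all $d$ coordinates must be output, and the sample size must be optimal up to a constant.

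On the classical side, Braverman, Garg and Woodruff [8] showed that a majority of $N$ random bits costs $\Omega(\log N)$ bits, and proved direct-sum versions (see also [9]). Our classical bound adapts their information measure to the Fisher information method of [10]. Our contribution is on the quantum side.

## II. Result

The paper contains three results.

- **Convergence on a fixed grid.** SQHD attains the optimal sample size with $O(\epsilon^{-2})$ grid points per coordinate.
- **The memory cost of noise.** Noise does not affect the leading term of the quantum memory, while it adds $\Theta(\log\sigma)$ bits per coordinate classically when $\sigma$ is large.
- **Logistic regression.** The separation already occurs for this standard model at constant accuracy.

We minimize $f=\mathbb E_j f_j$ over $\mathcal C=[-1,1]^d$. The function $f$ is convex and is scaled so that

$$\|\nabla f\|^2\le d,\qquad \mathbb E_j\|\nabla f_j-\nabla f\|^2\le\sigma^2d .$$

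The components need not be convex. Since $f$ varies by at most $2d$ on $\mathcal C$, we call an algorithm **$\epsilon$-accurate** if its output satisfies $\mathbb E f(x)-\min_{\mathcal C}f\le\epsilon d$. Memory means everything carried from one sample to the next. Appendix A gives the details.

### A. Convergence on a fixed grid

Let $s=2/(n+1)$ and $\Gamma=\{-1+s,\dots,1-s\}^d$. Let $T=-\Delta/2$, where $\Delta$ is the nearest-neighbor Laplacian on $\Gamma$ with zero boundary values. Functions on $\Gamma$ act as diagonal matrices.

> **Algorithm 1: SQHD on a grid.**
> Input: resolution $n$, learning rate $\eta$, and times $1=t_0<t_1<\dots<t_N\le\tau$.
> 1. Prepare the ground state of $T$, a product of sine waves.
> 2. For $k=1,\dots,N$, apply $\exp(-i(t_{k-1}^{-1}-t_k^{-1})T)$. Then draw a component $f_j$ and apply $\exp(-i\eta t_kf_j)$.
> 3. Apply $\exp(-i(t_N^{-1}-\tau^{-1})T)$ and measure the position.

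Up to constant factors, the coefficients $t^{-2}$ and $t$ are the default schedule of [2]. We start at $t=1$, merge adjacent kinetic half-steps, and use walls instead of a periodic boundary.

The **fixed-step version** takes $t_k=1+k\eta$ and $\tau=t_N$. The **randomized version** takes the $t_k$ from a Poisson process of rate $1/\eta$ and shifts the argument of each sampled component by a small random vector.

**Theorem 1 (informal).** *With $2\log_2(1/\epsilon)+O(1)$ qubits per coordinate, the randomized version is $\epsilon$-accurate after $O((1+\sigma^2)/\epsilon^2)$ samples. For smooth $f$ with noise bounded in each coordinate, the fixed-step version is $\epsilon$-accurate on the same grid after $O(\sigma^2/\epsilon^2+\epsilon^{-5})$ samples.*

The algorithm uses only function values, and it performs no measurement or reset before the end.

### B. The memory cost of noise

**Theorem 2 (informal).** *For $\sigma\ge1$, the optimal sample size is $\Theta(\sigma^2/\epsilon^2)$ for both classical and quantum algorithms. The memory needed to attain it is as follows.*

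| Algorithm | Memory per coordinate |
|---|---|
| Best classical | $\Theta(\log(\sigma/\epsilon))$ bits |
| SQHD | at most $2\log_2(1/\epsilon)+14$ qubits |
| Best quantum | $\log_2(1/\epsilon)+O(\log\log(1/\epsilon))$ qubits |

SQHD is thus within a factor two of optimal in the leading term. We attain the last row with a different algorithm, which uses gradients and intermediate measurements. The classical lower bound allows full access to each sampled function and unlimited computation.

### C. Logistic regression

Let $a$ be uniform on $\{\pm1\}^d$, with an arbitrary random label $y\in\{\pm1\}$. The risk of $x\in\mathcal C$ is $\mathbb E\ln(1+e^{-y\,a\cdot x/\sqrt d})$.

**Corollary 3.** *Fix $0<\epsilon\le1/4800$. Fixed-step SQHD reaches expected excess risk $\epsilon$ with $O(d)$ samples and $O(d)$ qubits. A classical one-pass algorithm that achieves this for all label distributions, with $N$ samples and $S$ bits, has $NS=\Omega(d^2\log d)$.*

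## III. Method

### A. A Lyapunov function on the grid

The convergence proofs in [1, 2] quantize the Lyapunov function of Wibisono, Wilson and Jordan [11]. For our schedule it reads

$$\tfrac12\|x-x^*+p/t\|^2+t(f-f^*).$$

Those proofs use $[x,p]=i$, which no finite matrices satisfy. We replace the square by

$$\Phi_h=q+h\,i[T,q]+h^2T,\qquad q=\tfrac12\|x-x^*\|^2,\quad h=1/t .$$

The kinetic step never increases $\Phi_h$, because both lattice dispersion and reflection at the walls have a favorable sign. The potential step produces a lattice error of order $s\sqrt{d\langle T\rangle}$, and $\Phi_h$ itself controls $\langle T\rangle$.

The argument needs only the average kinetic energy per coordinate to be small. Some coordinates may reach the lattice cutoff, so no union bound over coordinates or iterations is needed.

### B. Two randomizations

Poisson times make the averaged state satisfy a Lindblad equation exactly, which removes the splitting error. We borrow this device from continuized acceleration [12].

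The random shift is randomized smoothing [13]. We use Laplace shifts because their density changes by a bounded factor between neighboring grid points, in every dimension.

## IV. Discussion

SQHD can take arbitrarily many small steps in a register whose size is set by the final accuracy. Theorem 2 shows that no sample-optimal classical method has this property.

**Size of the advantage.** The gap is logarithmic in the noise level, and Theorem 2 shows that it cannot be larger on this problem class. Our constants are not optimized. In particular, the theorems do not cover the small non-convex experiments of [2].

**What is counted.** We count ideal logical qubits. Temporary workspace, the clock and data-independent randomness are free for both kinds of algorithm. The rotation angles shrink as $N$ grows, and we do not count the cost of error correction.

**Future directions.** It is open whether $O(1/\epsilon)$ grid points suffice for SQHD itself. It is also open whether the $\log\log$ term in the best quantum memory is necessary.

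## References

1. J. Leng, E. Hickman, J. Li, X. Wu, *Quantum Hamiltonian descent*, arXiv:2303.01471.
2. S. Peng, S. Chen, X. Sun, H. Zhou, *Stochastic quantum Hamiltonian descent*, arXiv:2507.15424.
3. S. Chakrabarti et al., *On speedups for convex optimization via quantum dynamics*, arXiv:2503.24332.
4. E. Galvão, L. Hardy, *Substituting a qubit for an arbitrarily large number of classical bits*, Phys. Rev. Lett. 90 (2003).
5. S. Aaronson, A. Drucker, *Advice coins for classical and quantum computation*, ICALP 2011.
6. S. Jordan, *Fast quantum algorithm for numerical gradient estimation*, Phys. Rev. Lett. 95 (2005).
7. H. Zhao et al., *Exponential quantum advantage in processing massive classical data*, arXiv:2604.07639.
8. M. Braverman, S. Garg, D. Woodruff, *The coin problem with applications to data streams*, FOCS 2020.
9. M. Braverman et al., *A new information complexity measure for multi-pass streaming with applications*, arXiv:2403.20283.
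10. L. Barnes, Y. Han, A. Özgür, *Lower bounds for learning distributions under communication constraints via Fisher information*, JMLR 21 (2020).
11. A. Wibisono, A. Wilson, M. Jordan, *A variational perspective on accelerated methods in optimization*, PNAS 113 (2016).
12. M. Even et al., *Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms*, NeurIPS 2021.
13. J. Duchi, P. Bartlett, M. Wainwright, *Randomized smoothing for stochastic optimization*, SIAM J. Optim. 22 (2012).
14. R. Gill, B. Levit, *Applications of the van Trees inequality*, Bernoulli 1 (1995).
15. I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab. 22 (1994).

## Appendix A: Problem Setting and Assumptions

An instance is a probability distribution on finitely many Lipschitz functions $f_j:\mathbb R^d\to\mathbb R$, with mean $f$. Write $f^*=\min_{\mathcal C}f$.

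**Assumption 1.** The function $f$ is convex and $\sqrt d$-Lipschitz, and $\mathbb E_j\|\nabla f_j-\nabla f\|^2\le\sigma^2d$ almost everywhere.

**Assumption 2** (fixed-step version only). The $f_j$ are $C^1$, the gradient $\nabla f$ is 1-Lipschitz, and $\operatorname{Var}_j\partial_if_j(x)\le\sigma^2$ for all $i$ and $x$.

A one-pass algorithm knows $d,\sigma,\epsilon$ and receives $N$ independently sampled functions. After each one it applies an arbitrary channel to its memory of $S$ bits or qubits. The channel may depend on that function, on the time, and on free classical randomness independent of the data. The output, a point of $\mathcal C$, is obtained from the final memory and this randomness. Classical bits stored by a quantum algorithm count toward $S$.

Throughout, $u$ and $w$ range over the $2d$ vectors $\pm e_i$, and

$$D_u\phi(x)=\frac{\phi(x+su)-\phi(x)}s,\qquad J_\phi=i[T,\phi].$$

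The off-diagonal entries are $T_{x+su,x}=-1/(2s^2)$ and $(J_\phi)_{x+su,x}=\frac i{2s}D_u\phi(x)$.

Extend wave functions by zero outside $\Gamma$. Then $2s^2\langle T\rangle$ is the sum of $|\psi(x)-\psi(x')|^2$ over all edges, including edges to the walls. Hence

$$\sum_{x\in\Gamma,\,u}|\psi(x+su)-\psi(x)|^2\le4s^2\langle T\rangle.\tag{1}$$

We prove bounds involving $\sqrt{\langle T\rangle}$ for pure states. They extend to mixed states by concavity.

## Appendix B: Formal Statement and Proof of the Convergence Result

In the randomized version, the $t_k$ are the points of a Poisson process of rate $1/\eta$ on $[1,\tau]$. Each sampled component is replaced by $f_j(\cdot+Z/\tau)$, where $Z$ is a fresh vector with independent coordinates of density $e^{-|z|}/2$.

**Theorem 1.** *Let $0<\epsilon\le1$ and $n\ge4320/\epsilon^2$.*

*(a) Under Assumption 1, run the randomized version with $\tau=12/\epsilon$ and $\eta=1/(2(1+\sigma^2)\tau)$. Halt with an arbitrary output if it requests more than $576(1+\sigma^2)/\epsilon^2$ samples. This algorithm is $\epsilon$-accurate.*

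*(b) Under Assumptions 1 and 2, the fixed-step version with $\tau=9/\epsilon$ and $\eta=(\tau-1)/N$ is $\epsilon$-accurate whenever*

$$N\ge122(\sigma^2+4)/\epsilon^2+16(n+1)^2/\epsilon .$$

The proof uses three lemmas. For a point $x^*\in\mathcal C$, put $q=\frac12\|x-x^*\|^2$ and $\Phi_h=q+hJ_q+h^2T$.

**Lemma 1 (kinetic step).** *We have $i[T,J_q]\le2T$. Consequently, for $0\le a\le h$,*

$$e^{iaT}\Phi_{h-a}e^{-iaT}\le\Phi_h,\qquad \Phi_h\ge0,\qquad h^2T\le2\Phi_h+4d .$$

*Proof.* Both $T$ and $q$ are sums over coordinates, so it suffices to prove the first claim for $d=1$. Let $R$ be the truncated right shift and let $\Pi_1,\Pi_n$ project onto the end points. Put

$$K=2-R-R^\dagger=2s^2T,\qquad P=i(R-R^\dagger),\qquad y=x-x^*.$$

From $[y,R]=sR$, $RR^\dagger=1-\Pi_1$ and $R^\dagger R=1-\Pi_n$, we obtain

$$i[K,y]=sP,\qquad i[K,P]=2(\Pi_1-\Pi_n),\qquad P^2=4K-K^2-2\Pi_1-2\Pi_n .$$

Thus $i[K,q]=\frac s2(Py+yP)$, and

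$$\begin{aligned}
i[K,i[K,q]]&=s^2P^2+2sy(\Pi_1-\Pi_n)\\
&=s^2(4K-K^2)-2s(1+x^*)\Pi_1-2s(1-x^*)\Pi_n\le4s^2K .
\end{aligned}$$

Dividing by $4s^4$ proves the first claim. It follows that

$$\frac d{da}\,e^{iaT}\Phi_{h-a}e^{-iaT}=(h-a)\,e^{iaT}\big(i[T,J_q]-2T\big)e^{-iaT}\le0 .$$

Taking $a=h$ gives $\Phi_h\ge e^{ihT}qe^{-ihT}\ge0$. Finally, $h^2T=2\Phi_h-4\Phi_{h/2}+2q$ and $q\le2d$. ∎

**Lemma 2 (potential step).** *Let $F_\zeta$ be a random function whose mean $F$ is convex, differentiable and $\sqrt d$-Lipschitz. Let $x^*$ minimize $F$ on $\mathcal C$, with value $F^*$. Suppose that on $\Gamma$,*

$$\sum_u(D_uF-u\cdot\nabla F)^2\le2d\kappa^2,\qquad \sum_u\mathbb E(D_uF_\zeta)^2\le2dv,\tag{2}$$

*where $0\le\kappa\le1$. Then for $b>0$, $h\ge s$ and every state,*

$$\begin{aligned}
\big\langle\mathbb E\,e^{ibF_\zeta}\Phi_he^{-ibF_\zeta}-\Phi_h\big\rangle\le{}&-bh^2\langle J_F\rangle-bh\langle F-F^*\rangle\\
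&+bh\Big(2\kappa d+6s\sqrt{d\langle T\rangle}\Big)+\tfrac32b^2h^2vd .
\end{aligned}$$

*Proof.* We have $D_uq=u\cdot(x+su/2-x^*)$, so $|D_uq|\le2$. The off-diagonal entries of $\Phi_h$ therefore have modulus at most $(h^2+2sh)/(2s^2)\le3h^2/(2s^2)$.

Conjugation fixes the diagonal and multiplies the entry $(x+su,x)$ by $e^{ibsD_uF_\zeta(x)}$. Use $|e^{i\theta}-1-i\theta|\le\theta^2/2$ and (2). The averaged change equals $ib[F,\Phi_h]$ plus a Hermitian matrix whose absolute column sums are at most $\frac32b^2h^2vd$. This also bounds the norm of that matrix.

Next, $i[F,\Phi_h]=-h^2J_F+h\,i[F,J_q]$, and

$$\langle i[F,J_q]\rangle=-\frac12\sum_{x\in\Gamma,\,u}D_uF(x)\,D_uq(x)\operatorname{Re}\big(\overline{\psi(x+su)}\,\psi(x)\big).$$

Replace $\psi(x+su)$ by $\psi(x)$. Since $\sum_u(D_uF)^2\le2d(1+\kappa)^2\le8d$, Cauchy–Schwarz and (1) bound the error by $\sqrt{8d}\cdot2s\sqrt{\langle T\rangle}\le6s\sqrt{d\langle T\rangle}$.

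For the remaining diagonal term, (2) and convexity give

$$\frac12\sum_uD_uF\,D_uq\ \ge\ \nabla F\cdot(x-x^*)-\sum_u|D_uF-u\cdot\nabla F|\ \ge\ F-F^*-2\kappa d .\qquad∎$$

The next lemma is needed only for part (b). Its smoothing is a device of the proof and does not enter the algorithm.

**Lemma 3 (splitting error).** *Under Assumptions 1 and 2, let $g(x)=\mathbb Ef(x+sG)$ with $G$ standard Gaussian. Then $0\le g-f\le s^2d/2$, and in every state*

$$|\langle J_g-J_f\rangle|\le3s\sqrt{d\langle T\rangle},\qquad |\langle[T,[T,g]]\rangle|\le\frac{3d+2\sqrt{d\langle T\rangle}}{s^2}.$$

*Proof.* The bounds on $g-f$ follow from convexity and smoothness. For $\phi=g-f$ we have $\|\nabla\phi\|\le s\sqrt d$ and $|D_u\phi-u\cdot\nabla\phi|\le s/2$. Thus $\sum_u(D_u\phi)^2\le9s^2d$. Moreover,

$$\langle J_\phi\rangle=-\frac1{2s}\sum_{x,u}D_u\phi(x)\operatorname{Im}\Big(\overline{\psi(x+su)-\psi(x)}\;\psi(x)\Big).$$

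Cauchy–Schwarz and (1) give the first estimate.

For the second, write $c_u=\psi(z+su)$, so that $\sum_{z\in\Gamma,u}|c_u|^2\le2d$. Expanding the commutators gives

$$4s^4\langle[T,[T,g]]\rangle=\sum_{z\in\Gamma}\sum_{u,w}\bar c_uc_w\big(g(z+su)+g(z+sw)-2g(z)\big).$$

We split this sum into three parts.

*Terms with $w=-u$.* The bracket lies in $[0,s^2]$, so their total modulus is at most $2s^2d$.

*Terms with $w=u$.* They sum to

$$-2s\sum_x|\psi(x)|^2\sum_{u:\,x+su\in\Gamma}D_ug(x).$$

With all $u$ included, the inner sum lies in $[0,sd]$, which contributes at most $2s^2d$. Let $m(x)$ count the omitted directions, which point to a wall. Then $\langle m\rangle\le2s^2\langle T\rangle$ and $\sum_u(D_ug)^2\le8d$. By Cauchy–Schwarz, the omitted terms contribute at most $8s^2\sqrt{d\langle T\rangle}$.

*Terms with $u\perp w$.* Two grid points $z+su$ and $z+sw$ have two common neighbors in $\Gamma$, namely $z$ and $z+su+sw$. Averaging over these replaces the bracket by $-s^2H_{uw}$, where

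$$\begin{aligned}
H_{uw}&=\int_0^1\!\!\int_0^1u^{\mathsf T}\nabla^2g(z+s\alpha u+s\beta w)\,w\,d\alpha\,d\beta\\
&=\mathbb E\big[u^{\mathsf T}\nabla^2f(z+sG)\,w\ \omega(u\cdot G)\,\omega(w\cdot G)\big].
\end{aligned}$$

Here $\omega(r)=\int_0^1e^{\alpha r-\alpha^2/2}d\alpha$ arises from shifting the Gaussian density, and $\mathbb E\,\omega(G_1)^2=\int_0^1\!\int_0^1e^{\alpha\beta}\,d\alpha\,d\beta<3/2$.

Since $0\le\nabla^2f\le I$ almost everywhere, its off-diagonal part has norm at most 1. Therefore

$$\Big|\sum_{u\perp w}\bar c_uc_wH_{uw}\Big|\le\mathbb E\Big\|\sum_uc_u\,\omega(u\cdot G)\,u\Big\|^2\le3\sum_u|c_u|^2 .$$

These terms contribute at most $6s^2d$. Adding the three parts proves the lemma. ∎

**Proof of Theorem 1(a).** Let $F_\zeta=f_j(\cdot+Z/\tau)$. Its mean $F$ is convex, $C^1$ and $\sqrt d$-Lipschitz, and

$$0\le F-f\le\sqrt2\,d/\tau.\tag{3}$$

Write $D_uF_\zeta$ as the average of $u\cdot\nabla f_j$ along a segment of length $s$. A translation along this segment changes the density of $Z/\tau$ by a factor in $[e^{-s\tau},e^{s\tau}]$. By Jensen's inequality, (2) therefore holds with

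$$\kappa=e^{s\tau}-1,\qquad v=e^{s\tau}(1+\sigma^2).$$

Our parameters give $15s\tau^2\le1$, $2\kappa\tau\le1$ and $\frac32\eta v\tau\le1$.

First ignore the halting rule. The averaged state solves

$$\dot\rho=-it^{-2}[T,\rho]+\eta^{-1}\big(\mathbb E\,e^{-i\eta tF_\zeta}\rho\,e^{i\eta tF_\zeta}-\rho\big).$$

Define $E(t)=\langle\Phi_{1/t}+t(F-F^*)\rangle$. The initial state has $\langle J_q\rangle=0$ and $\langle T\rangle\le\pi^2d/8$. Also $q\le2d$ and $F-F^*\le2d$, so $E(1)\le6d$.

By Lemma 1, the kinetic term and the explicit time dependence together contribute at most $\langle F-F^*\rangle+t^{-1}\langle J_F\rangle$ to $\dot E$. Lemma 2, with $b=\eta t$ and $h=1/t$, cancels both terms. Hence

$$\dot E\le2\kappa d+6s\sqrt{d\langle T\rangle}+\tfrac32\eta vd .$$

As long as $E\le10d$, Lemma 1 gives $\langle T\rangle\le24dt^2$, so $\sqrt{d\langle T\rangle}\le5dt$. Integrating,

$$E(t)\le6d+d\big(2\kappa\tau+15s\tau^2+\tfrac32\eta v\tau\big)\le9d .$$

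By continuity this holds on all of $[1,\tau]$. Since $\Phi_{1/\tau}\ge0$, (3) gives $\langle f\rangle-f^*\le(9+\sqrt2)d/\tau$.

The number of requests is Poisson with mean at most $\mu=2(1+\sigma^2)\tau^2$. By Chebyshev's inequality, it exceeds the limit $2\mu$ with probability at most $1/\mu$. Halting therefore adds at most $2d/\mu\le d/\tau$ to the error. The total is at most $12d/\tau=\epsilon d$. ∎

**Proof of Theorem 1(b).** Take $F_\zeta=f_j$. Assumption 2 gives (2) with $\kappa=s/2$ and $v=\sigma^2+4$. Let

$$E_k=\langle\Phi_{1/t_k}+t_k(g-f^*)\rangle$$

in the averaged state after iteration $k$. As above, $E_0\le6d$.

Suppose that $E_{k-1}\le10d$. The kinetic step conserves $T$, so $\sqrt{d\langle T\rangle}\le5dt_{k-1}$ throughout it. Its length is $\eta/(t_{k-1}t_k)$. Denote expectations at its end by a prime. Taylor expansion about that end point and Lemma 3 give

$$t_{k-1}\big(\langle g\rangle'-\langle g\rangle\big)\le\frac\eta{t_k}\langle J_g\rangle'+\frac{7\eta^2d}{s^2t_k^2}.$$

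The potential step leaves $\langle g\rangle'$ unchanged. Apply Lemma 1, and then Lemma 2 with $b=\eta t_k$ and $h=1/t_k$:

$$\begin{aligned}
E_k-E_{k-1}\le{}&\frac\eta{t_k}\langle J_g-J_f\rangle'+\eta\langle g-f\rangle'+\eta sd(1+30t_{k-1})+\tfrac32\eta^2vd+\frac{7\eta^2d}{s^2t_k^2}\\
\le{}&47\eta sd\,t_{k-1}+\tfrac32\eta^2vd+\frac{7\eta^2d}{s^2t_k^2}.
\end{aligned}$$

We have $\sum_k\eta t_{k-1}\le\tau^2/2$ and $\sum_k\eta/t_k^2\le1$. By induction,

$$E_k\le6d+d\big(24s\tau^2+\tfrac32\eta v\tau+7\eta/s^2\big)\le9d,$$

because our parameters make each term in parentheses at most 1. Finally, $\langle f\rangle-f^*\le E_N/\tau\le\epsilon d$. ∎

## Appendix C: Formal Statement and Proof of the Memory Result

**Theorem 2.** *Let $\sigma\ge1$ and $0<\epsilon\le1/80$. Consider one-pass algorithms that are $\epsilon$-accurate on every instance satisfying Assumption 1.*

*(a) Every such algorithm, classical or quantum, has $N\ge\sigma^2/(320\epsilon^2)$ and $S\ge d\log_2\frac1{e\epsilon}$.*

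*(b) Every classical one has $NS\ge\dfrac{d\sigma^2}{2560\,\epsilon^2}\log_2\dfrac\sigma\epsilon$.*

*(c) The sample size $N=O(\sigma^2/\epsilon^2)$ is attained with $d\log_2(1/\epsilon)+O(d\log\log(1/\epsilon))$ qubits, and also with $O(d\log(\sigma/\epsilon))$ classical bits.*

We begin with an estimation lemma based on the information measure of [8].

**Lemma 4.** *Let $P_\theta$, $\theta\in\mathcal C$, be a smooth family of strictly positive distributions on a finite set. Suppose that the score $z=\nabla_\theta\ln P_\theta$ satisfies $\mathbb E_\theta e^{r\cdot z}\le e^{\nu\|r\|^2/2}$ for all $r\in\mathbb R^d$ and all $\theta$.*

*If an estimator from $N$ samples has $\mathbb E_\theta\|\hat\theta-\theta\|^2\le d/20$ for every $\theta$, then $N\ge10/\nu$. If it is a classical one-pass algorithm with $S$ bits, then also*

$$NS\ge\frac{5d}{2\nu}\log_2(N+1).$$

*Proof.* Give $\theta$ the prior $\prod_i\cos^2(\pi\theta_i/2)$. Fix the estimator's randomness without increasing its Bayes risk. For an observation with Fisher information matrix $I(\theta)$, the van Trees inequality [14] states that

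$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2}{\mathbb E\operatorname{tr}I(\theta)+\pi^2d}.$$

Hence $\mathbb E\operatorname{tr}I\ge10d$. For the full sample, $\operatorname{tr}I\le N\nu d$, which gives the first claim.

Now fix $\theta$. Let $\xi_k$ be the samples and $z_k$ their scores. Let $M_t$ be the memory after $t$ samples, with $M_t=M_N$ for $t>N$. The score of $M_N$ is $m=\mathbb E[\sum_kz_k\mid M_N]$, so its Fisher information has trace $V=\mathbb E\|m\|^2$.

For $k\le\min(t,N)$, put $Y_{k,t}=\mathbb E[z_k\mid\xi_{<k},M_t]$. The variational formula for relative entropy gives $\|\mathbb E_Qz\|^2\le2\nu\,\mathrm{KL}(Q\|P_\theta)$ for every distribution $Q$. By the chain rule for mutual information, for each $t$,

$$\sum_k\mathbb E\|Y_{k,t}\|^2\le2\nu\sum_kI(\xi_k;M_t\mid\xi_{<k})\le2\nu S\ln2.\tag{4}$$

The vector $m$ is a function of $M_t$ and $\xi_{>t}$, and $\xi_{>t}$ is independent of $\xi_{\le t}$. Thus $\mathbb E[m\cdot z_k]=\mathbb E[m\cdot Y_{k,t}]$. For every lag $1\le\ell\le N$, it follows that

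$$V=\mathbb E\Big[m\cdot\sum_{k=1}^NY_{k,k+\ell-1}\Big].$$

The $k$th summand has mean zero given $\xi_{<k}$ and depends only on $\xi_{<k+\ell}$. Summands whose indices agree modulo $\ell$ are therefore orthogonal. Splitting into these $\ell$ classes and using Cauchy–Schwarz gives

$$V/\ell\le\sum_k\mathbb E\|Y_{k,k+\ell-1}\|^2 .$$

Sum over $\ell$ and apply (4) for $t\le2N-1$. This yields $V\ln(N+1)\le4\nu NS\ln2$. Since the prior average of $V$ is at least $10d$, the second claim follows. ∎

**Proof of Theorem 2(a) and (b).** Put $\lambda=40\epsilon$ and $\beta=\lambda/\sigma$; both are at most $1/2$. Let $\xi\in\{\pm1\}^d$ have independent coordinates with means $\beta\theta_i$. Define

$$f_\xi(x)=\lambda\sum_i\varphi(x_i)-\sigma\,\xi\cdot x,$$

where $\varphi(r)=r^2/2$ on $[-1,1]$ and $\varphi(r)=|r|-1/2$ elsewhere. Assumptions 1 and 2 both hold. On $\mathcal C$ we have $f-f^*=\frac\lambda2\|x-\theta\|^2$, so $\epsilon$-accuracy implies $\mathbb E\|x-\theta\|^2\le d/20$.

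The coordinates of the score are $\beta\xi_i/(1+\beta\theta_i\xi_i)$. They are independent and centered, and each ranges over an interval of length at most $8\beta/3$. By Hoeffding's lemma we may take $\nu=2\beta^2$.

The output of a quantum algorithm is a randomized function of the samples. Lemma 4 thus gives $N\ge\sigma^2/(320\epsilon^2)$ for every algorithm. This exceeds $\sqrt{\sigma/\epsilon}$, so the second part of Lemma 4 gives (b).

For the memory bound in (a), use the single component $f(x)=\|x-\theta\|_1$ with $\theta$ uniform on $\mathcal C$. The Laplace law maximizes entropy at a given mean absolute value. Hence $\mathbb E\|x-\theta\|_1\le\epsilon d$ forces the output to carry at least $d-d\log_2(2e\epsilon)$ bits of information about $\theta$. By Holevo's theorem, it carries at most $S$. ∎

**Proof of Theorem 2(c).** It suffices to reach error $O(\epsilon d)$ and then rescale $\epsilon$. Use the shifted components $F_\zeta=f_j(\cdot+\epsilon Z)$, whose mean $F$ is within $\sqrt2\epsilon d$ of $f$.

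Put $B=\lceil1+\sigma^2\rceil$. At any point $x$, a sampled gradient $g$ satisfies $\mathbb Eg=\nabla F(x)$ and $\mathbb E\|g\|^2\le Bd$. We store a classical iterate $x$ on a uniform grid of $\mathcal C$ with $\lceil2/\epsilon\rceil+1$ points per coordinate.

*One round.* A round is allotted $B$ samples. Call a gradient large if its norm exceeds $B\sqrt d$; this has probability at most $1/B$. Let $L$ be the index of the first large gradient, or $B$ if there is none. Later samples in the round are ignored, which costs one flag bit.

We have $B/2\le\mathbb EL\le B$. Wald's identities show that $\bar g=B^{-1}\sum_{k\le L}g_k$ satisfies

$$\mathbb E\bar g=\gamma\nabla F(x)\ \text{ for some }\gamma\in[\tfrac12,1],\qquad \mathbb E\|\bar g\|^2\le4d .$$

Only $r=B^{-1}\sum_{k<L}g_k$ has to be remembered. It is a partial sum of the vectors $B^{-1}g_k\mathbf 1[g_k\text{ not large}]$. Their means have total norm at most $2\sqrt d$. After centering, they have norm at most $2\sqrt d$ and total variance at most $d$.

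For independent centered vectors with norms at most $a$ and total variance at most $b^2$, Bernstein's inequality in Hilbert space [15] bounds the probability that some partial sum has norm at least $t$ by $2\exp(-t^2/(2b^2+2at/3))$. Consequently, $\|r\|$ has $L^p$ norm $O(p\sqrt d)$. If $U$ is a fresh Haar-random orthogonal matrix, each coordinate $(Ur)_i$ has $L^p$ norm $O(p^{3/2})$ for $p\ge2$.

*Storing $r$.* For each $i$, prepare a register in the state proportional to $\sum_{l=0}^M\binom Ml|l\rangle$. As each $g_k$ with $k<L$ arrives, multiply $|l\rangle$ by $\exp\big(il(Ug_k)_i/(B\sqrt M)\big)$.

At time $L$, measure the phase of each register with the POVM formed by the vectors $\sum_le^{il\vartheta}|l\rangle$. This reveals

$$Y_i=(Ur)_i+\sqrt M\,\chi_i\pmod{2\pi\sqrt M}.$$

The errors $\chi_i\in[-\pi,\pi]$ are independent of the data and of $U$, with density proportional to $\cos^{2M}(\chi/2)$. This function is at most $e^{-M\chi^2/4}$ and has integral $\Omega(M^{-1/2})$. Thus $\sqrt M\chi_i$ is centered and has $L^p$ norm $O(\sqrt p)$.

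Let $\tilde Y_i$ be the representative of least modulus. Then

$$\mathbb E|\tilde Y_i-Y_i|^2\le4\,\mathbb E|Y_i|^p\,(\pi\sqrt M)^{2-p}\le\epsilon^2$$

for suitable $p=\Theta(\log(1/\epsilon))$ and $M=\Theta(p^3)$. Hence $\hat g=U^{\mathsf T}\tilde Y+g_L/B$ satisfies

$$\|\mathbb E\hat g-\gamma\nabla F(x)\|\le\epsilon\sqrt d,\qquad \mathbb E\|\hat g\|^2=O(d).$$

*Updating.* Project $x-\epsilon\hat g$ onto $\mathcal C$, and round each coordinate without bias to a neighboring grid value. With $x^*$ minimizing $F$ on $\mathcal C$, the new iterate obeys

$$\mathbb E\|x^+-x^*\|^2\le\|x-x^*\|^2-\epsilon\big(F(x)-F^*\big)+O(\epsilon^2d).$$

Sum this over $\lceil\epsilon^{-2}\rceil$ rounds. Stopping at the start of a uniformly random round gives expected error $O(\epsilon d)$. The iterate takes $d\log_2(1/\epsilon)+O(d)$ bits, and the registers take $O(d\log\log(1/\epsilon))$ qubits.

*The classical algorithm.* Use one sampled gradient per update, with step size $\epsilon/B$ and grid spacing $\Theta(\epsilon/B)$. The same calculation gives error $O(\epsilon d)$ after $\lceil B/\epsilon^2\rceil$ steps, with $O(d\log(\sigma/\epsilon))$ bits. ∎

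**Proof of Corollary 3.** Put $\ell(r)=\ln(1+e^{-r})$ and $f_{a,y}(x)=d\,\ell(y\,a\cdot x/\sqrt d)$. We have $|\ell'|\le1$, $0\le\ell''\le1/4$ and $\mathbb E\,aa^{\mathsf T}=I$. Both assumptions therefore hold with $\sigma^2=d$, and Theorem 1(b) gives the upper bound.

For the lower bound, draw labels from the logistic model with parameter $\theta\in\mathcal C$, so that $\nabla f(\theta)=0$. For $x\in\mathcal C$, Chebyshev's inequality gives $\Pr(|a\cdot x|>4\sqrt d)\le1/16$. For a unit vector $r$, we have $\mathbb E(a\cdot r)^4\le3$. Therefore

$$r^{\mathsf T}\nabla^2f(x)\,r\ge\ell''(4)\big(1-\sqrt{3/16}\big)\ge1/120 .$$

Excess risk $\epsilon\le1/4800$ thus implies $\mathbb E\|x-\theta\|^2\le240\epsilon d\le d/20$.

The score is $ca/\sqrt d$, where $c\in[-1,1]$ is centered given $a$. By convexity, for every $r\in\mathbb R^d$,

$$\mathbb Ee^{r\cdot z}\le\mathbb E\cosh(r\cdot a/\sqrt d)\le e^{\|r\|^2/(2d)}.$$

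Lemma 4 with $\nu=1/d$ gives $N\ge10d$ and $NS\ge\frac52d^2\log_2(10d)$. ∎
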